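# FACE DIMENSIONS AND THE LENGTH OF THE HUNGARIAN PATH

Claude

*Autonomous unpublished manuscript*

Schmid showed that a step of the Hungarian method is a steepest descent across a face of the dual transportation polyhedron, and he computed the dimension of that face. We extend this description from one step to the whole path. Suppose that the bounded faces of an $m\times n$ problem have dimension at most $\delta$, that the starting matrix has a zero in every row and column, and that ties between minimal coverings are broken as in the usual labelling procedure. For fixed $\delta$ and arbitrary real data, a face of dimension $d$ can then be crossed only during the first $O((m+n)^{\lfloor(\delta-d)/2\rfloor+1})$ steps. In particular the method stops after $O((m+n)^{\lceil\delta/2\rceil})$ steps. For each $\delta$, one family of problems attains all these exponents simultaneously.

## 1. Introduction

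The Hungarian method of Kuhn [12], in its form for the transportation problem [8], alternates between covering the zeros of a matrix and reducing the matrix. Schmid [15] proved that a minimal covering gives a direction of steepest descent, and that the reduction crosses a face whose dimension is the covering number minus one. His theorem concerns a single step. It leaves open how many faces are crossed and how their dimensions behave along the path.

The method has since been understood as an instance of Hassin's dual algorithm [10] and of steepest descent for L-convex functions. Fujishige, Murota and Shioura [9] showed that, with a suitable rule for ties, the path is a shortest one to a nearest optimum. The iteration bounds of this theory [13, 17] depend on the numerical data. In general the number of steps can be exponential, as Zadeh [18] discovered (see also [6, 11]). A primal geometric interpretation for the assignment problem is given in [3].

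We show that the length of the path is governed by the largest dimension $\delta$ of a bounded face. The number $\delta+1$ is the largest covering number that can occur with the given cost matrix. It is also the tropical rank of that matrix [4, 5]. It is at most $\min(m,n)$, but it can be much smaller, even when the costs cannot be routed through a bounded number of intermediate nodes [4].

The only earlier bounds in terms of $\delta$ that we know come from counting faces. By Eppstein and Löffler [7], for fixed $\delta$ there are $O((mn)^\delta)$ vertices and $O((mn)^{\delta^2})$ bounded faces. No such count can give an exponent below $\delta$, since a nondegenerate $(\delta+1)\times n$ problem has $\binom{n+\delta-1}{\delta}$ vertices [2].

Assume that the start has a zero in every row and column and that ties are broken as in the labelling procedure. Our main result, Theorem 5.3, says that if step $k$ crosses a face of dimension $d$, then
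$$k\le 2\sum_{\ell=1}^{\kappa}3^\ell\binom{m+n-2d}{\ell},\qquad \kappa=\Big\lfloor\frac{\delta-d}{2}\Big\rfloor+1. \tag{1.1}$$
Theorem 6.4 gives, for $m\ge\delta+1$ and $n\ge2\delta+2$, a single path on which, for every $d$, at least $(n/(\delta+1))^\kappa$ steps cross faces of dimension at least $d$. Thus every exponent in (1.1) is best possible. We do not determine the best constants.

The proof encodes each step by a word, somewhat as Balinski [1] encodes vertices by signatures. Each side of a covering supplies a word, and we use the shorter one, in the manner of Seidel's proof of the asymptotic upper bound theorem [16]. The examples use Zadeh's idea of running a smaller problem forwards and backwards.

## 2. The transportation problem

Let $I$ be a set of $m$ rows and $J$ a set of $n$ columns. The elements of $V=I\cup J$ are called *lines*. We are given a real matrix $C$ and positive real *margins* $a_i,b_j$ with $\sum a_i=\sum b_j=r$. Define weights by $w(i)=a_i$ and $w(j)=-b_j$. The weight $w(U)$ of a set of lines is the sum of the weights of its elements, so $w(V)=0$.

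For a matrix $A$ and $\pi\in\mathbb R^V$ put
$$A^\pi(i,j)=A(i,j)-\pi_i+\pi_j .$$
The dual transportation problem is

**Problem D.** Maximize $w\cdot\pi$ subject to $C^\pi\ge0$.

As in [15] we work with the polyhedron of feasible matrices,
$$\mathcal P=\{C^\pi:\ C^\pi\ge0\}.$$
The matrix $C^\pi$ determines $\pi$ up to an additive constant, so the objective is an affine function on $\mathcal P$. Schmid truncates $\mathcal P$ at a level of the objective. This does not affect the dimensions of the faces crossed, and we omit it.

## 3. Characterization of bounded faces

For $A\in\mathcal P$ let $G_A$ be the bipartite graph on $V$ whose edges are the zeros of $A$, and let $\sigma(A)$ be its number of components. The matrix is *non-isolated* if every line contains a zero.

**Lemma 3.1** (cf. [5, 15]). *The smallest face containing $A$ has dimension $\sigma(A)-1$. It is bounded if and only if $A$ is non-isolated.*

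**Proof.** The affine hull of the face consists of the matrices $A^\pi$ with $\pi$ constant on each component of $G_A$. This gives the dimension.

A line without zeros can be increased indefinitely within the face. Conversely, a direction of recession satisfies $\min_j\pi_j\ge\max_i\pi_i$, with $\pi_i=\pi_j$ at every zero of $A$. If each line has a zero, this forces $\pi$ to be constant. ∎

Let $\delta(C)$ be the largest dimension of a bounded face. It does not depend on the margins. By [4, 5], $\delta(C)+1$ is the tropical rank of $C$; the reader may take this as the definition.

Write $N_A(i)=\{j:A(i,j)=0\}$. A set $X\subseteq V$ is *closed* for $A$ if $N_A(i)\subseteq X$ for every row $i\in X$. Each set of columns $K$ spans the closed set
$$\langle K\rangle_A=K\cup\{i:N_A(i)\subseteq K\}.$$

A *triangle of order $t$* consists of rows $i_1,\dots,i_t$ and columns $j_1,\dots,j_t$ with
$$A(i_s,j_s)=0\quad\text{for all }s,\qquad A(i_s,j_{s'})>0\quad\text{for }s<s'.$$
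Let $\operatorname{rk}_A(U)$ be the largest order of a triangle whose lines lie in $U$. Reversing the numbering shows that this quantity is invariant under transposition. Concatenating two triangles gives
$$\operatorname{rk}_A(U)\ge\operatorname{rk}_A(X)+\operatorname{rk}_A(U\setminus X)\qquad\text{if }X\subseteq U\text{ is closed}. \tag{3.1}$$

**Lemma 3.2.** *Every non-isolated $A\in\mathcal P$ lies on a bounded face of dimension at least $\operatorname{rk}_A(V)-1$. Moreover, $\delta(C)+1=\max_{A\in\mathcal P}\operatorname{rk}_A(V)$.*

**Proof.** Take a triangle of order $t=\operatorname{rk}_A(V)$. Put $X_0=\emptyset$, $X_t=V$, and
$$X_s=\langle N_A(i_1)\cup\dots\cup N_A(i_s)\rangle_A\qquad(0<s<t).$$
These sets are closed, and the layer $X_s\setminus X_{s-1}$ contains $i_s$ and $j_s$. Let $B=A^\pi$, where $\pi=\varepsilon\sum_s\chi_{X_s}$ and $\chi$ denotes the characteristic vector. For small $\varepsilon>0$ we have $B\ge0$, and the zeros of $B$ are the zeros of $A$ that lie within a layer.

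A row of layer $s$ has a zero of $A$ outside $X_{s-1}$, and this zero lies in the same layer. A column of layer $s<t$ has a zero in row $i_s$. A column of the last layer has a zero in some row, and that row cannot belong to the closed set $X_{t-1}$. Thus $B$ is non-isolated and $\sigma(B)\ge t$. The smallest face containing $B$ also contains $A$, which proves the first assertion.

Any $A\in\mathcal P$ can be made non-isolated by successively subtracting minima from lines without zeros. This destroys no triangle, so $\operatorname{rk}_A(V)\le\delta(C)+1$. Conversely, choosing one zero from each component of a non-isolated matrix gives a triangle. ∎

## 4. The Hungarian method

Coverings of the zeros of $A$ correspond to closed sets $S$: one covers the rows outside $S$ and the columns inside $S$. The capacity of this covering, that is, the sum of its margins, is $r-w(S)$. Minimal coverings therefore correspond to closed sets of greatest weight, which we call *heaviest*.

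A *run* starts at a non-isolated $A_1\in\mathcal P$. Given $A_k$, choose a heaviest closed set $S_k$ and put $T_k=V\setminus S_k$. If $w(S_k)=0$, then $A_k$ is optimal and the run stops. Otherwise *step $k$* is
$$A_{k+1}=A_k^{\alpha_k\chi_{S_k}},\qquad \alpha_k=\min\{A_k(i,j):i\in S_k,\ j\in T_k\}>0. \tag{4.1}$$
Entries with $i\in S_k$, $j\in T_k$ fall by $\alpha_k$. Entries with $i\in T_k$, $j\in S_k$ rise by $\alpha_k$. All others stay fixed. We write $N_k$, $\langle\cdot\rangle_k$ and $\operatorname{rk}_k$ when the matrix is $A_k$.

These rules are invariant under *transposition*, by which we mean exchanging rows with columns, $S_k$ with $T_k$, and the weights with their negatives.

Two facts will be used repeatedly.

**(Z1)** If a row $i$ lies in $S_k$, then $N_k(i)\subseteq S_k$ and $N_k(i)\subseteq N_{k+1}(i)$.

**(Z2)** A row $i\in T_k$ has a zero in a column of $T_k$, since otherwise $S_k\cup\{i\}$ would be closed and heavier. This zero survives the step. In particular, $\langle K\rangle_k\subseteq S_k$ for every set of columns $K\subseteq S_k$.

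By these facts and their transposes, all matrices on the path are non-isolated. Between $A_k$ and $A_{k+1}$ the graph of zeros is constant. This graph $G_k$ consists of the zeros of $A_k$ within $S_k$ and those within $T_k$. Its number of components is Schmid's *covering number* $\mu_k$, and Lemma 3.1 gives his formula [15, Theorem 5.1]: step $k$ crosses a bounded face of dimension
$$d_k=\mu_k-1\ge1. \tag{4.2}$$

The next lemma is a monotonicity property of the kind studied in [9, 10].

**Lemma 4.1.** *Let $\omega$ be any weight function for which every $S_h$ is a heaviest closed set of $A_h$. Let $k\le l$, and let $Y$ be closed for some matrix on the segment $[A_l,A_{l+1}]$. Then*
$$Y\cap S_k\cap\dots\cap S_l\qquad\text{and}\qquad Y\cup S_k\cup\dots\cup S_l$$
*are closed for $A_k$ and have weight at least $\omega(Y)$.*

**Proof.** By iteration it suffices to treat $k=l$. Let $A_l(i,j)=0$. If $i\in Y\cap S_l$, then $j\in S_l$, the entry stays zero, and so $j\in Y$. If $i\in Y\cup S_l$ and $j\notin S_l$, then $i\in Y\setminus S_l$, the entry again stays zero, and $j\in Y$. Hence both sets are closed for $A_l$. Each has weight at most $\omega(S_l)$, and their weights add up to $\omega(Y)+\omega(S_l)$. ∎

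Unions and intersections of heaviest closed sets are again heaviest, so there is a smallest such set. It is the one found by the labelling procedure of [8]. A run that always chooses it is called *standard*. If the minimal coverings are unique, every run is standard.

**Lemma 4.2.** *For a standard run there is a weight function $\omega$, positive on rows and negative on columns, for which each $S_k$ is the only heaviest closed set of $A_k$. The sets $S_k$ are pairwise distinct, so the run is finite.*

**Proof.** Take $\omega=w-\varepsilon$, where $0<\varepsilon<\min a_i$ and $\varepsilon|V|$ is less than every positive difference $w(U)-w(U')$. This gives the first assertion.

Step $k$ creates a zero from a row of $S_k$ to a column of $T_k$, so $S_{k+1}\ne S_k$. By Lemma 4.1, both $S_k\cap S_{k+1}$ and $S_k\cup S_{k+1}$ are closed for $A_k$. At least one of them differs from $S_k$. Adding their weights gives $\omega(S_k)+\omega(S_{k+1})<2\omega(S_k)$. Thus $\omega(S_k)$ is strictly decreasing. ∎

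**Remark 4.3.** Every bounded face of positive dimension is crossed for suitable margins and a suitable start. Start at a matrix $A$ in its relative interior. Put $a_i=x\deg i$ and $b_j=y\deg j$, with degrees taken in $G_A$. Choose positive $x,y$, constant on components, so that $x>y$ on one component $Q$, $x<y$ on the others, and the totals agree. A closed subset of a component has weight at most $x-y$ times the degree sum of its rows. Hence $S_1=Q$, and the first step keeps all zeros. So $\delta(C)+1$ is the largest covering number possible for $C$.

## 5. Geometry of the path

We fix a standard run and the function $\omega$ of Lemma 4.2. Of the rule for ties we use only the conclusions of that lemma, so the arguments also apply after transposition.

A *frame* is a pair $(E,X)$, where $E$ is a nonempty interval of steps and
$$X=\langle X\cap J\rangle_h\subseteq S_h\qquad\text{for all }h\in E.$$
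For a row $i\notin X$ and $h\in E$, the set $N'_h(i)=N_h(i)\setminus X$ is then nonempty.

Let $P$ be a set of $p\ge1$ rows outside $X$. We call $P$ an *anchor* of the frame if, for every $h\in E$, we have $P\subseteq S_h$ and the sets $N'_h(u)$, $u\in P$, are pairwise disjoint. Given an anchor, put
$$X_h=\Big\langle (X\cap J)\cup\bigcup_{u\in P}N_h(u)\Big\rangle_h,\qquad B_h=X_h\setminus X .$$
By (Z1) and (Z2), $X\subsetneq X_h\subseteq S_h$. Let the *block* $B_h$ have $s_h$ rows and $t_h$ columns. Both numbers are at least $p$.

Call $h$ *thin* if, for every row $i\in B_h$, the set $N'_h(i)$ is a union of sets $N'_h(u)$ with $u\in P$. Otherwise call $h$ *thick*.

**Lemma 5.1.** *For a frame with an anchor the following hold.*

(i) *The pair $(s_h,t_h)$ determines $X_h$. The steps $h\in E$ with a given value $X_h=X'$ form an interval $E'$, and $(E',X')$ is a frame.*

(ii) *Among thin steps, the difference $t_h-s_h$ already determines $X_h$.*

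(iii) *We have $\operatorname{rk}_h(B_h)\ge p$. If $h$ is thick, then $\operatorname{rk}_h(B_h)\ge p+1$.*

**Proof.** (i) By (Z1), the column set of $X_h$ can only grow with $h$. Suppose it is the same for $h$ and $h+1$, and let $i$ be a row outside $X_h$. If $i\in S_h$, it has a zero outside $X_h$, which survives by (Z1). If $i\in T_h$, it has a surviving zero outside $S_h\supseteq X_h$ by (Z2). In both cases $i\notin X_{h+1}$.

Thus the row set can only shrink while the column set is constant. Every change of $X_h$ therefore increases $(t_h,-s_h)$ lexicographically. This proves the assertions about $X_h$ and $E'$. The pair $(E',X')$ is a frame by the definition of $X_h$.

(ii) Let $h<h'$ be thin, and let $i$ be a row of $B_{h'}$. We show that $i\in B_h$.

For some $u\in P$ we have $N'_{h'}(i)\supseteq N'_{h'}(u)\supseteq N'_h(u)$. Choose $j\in N'_h(u)$. By (Z1), the column $j$ lies in $S_h,\dots,S_{h'-1}$, so the entry $(i,j)$ does not fall in these steps. It is zero in $A_{h'}$, so it does not rise either. Hence
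$$i\in S_h\cap\dots\cap S_{h'-1}.$$

Now let $j'\in N'_h(i)$. By (Z1), $j'$ lies in $S_h,\dots,S_{h'-1}$ and in $N'_{h'}(i)$. Since $i\in B_{h'}$, we have $A_{h'}(u',j')=0$ for some $u'\in P$. Both $u'$ and $j'$ lie in all the sets just listed, so this entry has not changed and $A_h(u',j')=0$. Therefore $j'\in X_h$, and consequently $i\in B_h$.

It follows that $s_{h'}\le s_h$, while $t_{h'}\ge t_h$. Equal differences thus imply equal pairs, and (i) applies.

(iii) The rows $u\in P$, each with a column from $N'_h(u)$, form a triangle. If $h$ is thick, there are a row $i\in B_h$ and a row $u\in P$ such that $N'_h(i)$ contains a column $j$ of $N'_h(u)$ and misses another column $j'$ of $N'_h(u)$. List the rows of $P\setminus\{u\}$ with their columns, then $(i,j)$, then $(u,j')$. This is a triangle of order $p+1$. ∎

Thus a block that needs two numbers for its description also contributes an extra unit of rank. To use this, we consider *words* whose symbols are pairs $(\eta,z)$, with $\eta\in\{+,-,0\}$ and $z$ a positive integer. The *size* of a word is the sum of its integers $z$. The number of words of length $\ell$ and size at most $v$ is
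$$3^\ell\binom v\ell. \tag{5.1}$$

**Lemma 5.2.** *Let $P\subseteq S_1\cap\dots\cap S_k$ consist of $p\ge1$ rows whose sets $N_k(u)$ are pairwise disjoint. Then the steps $h\le k$ can be assigned distinct nonempty words such that the word of $h$ has length at most $\operatorname{rk}_h(S_h)-p+1$ and size at most $|S_h|-2p+2$.*

**Proof.** In the situation of Lemma 5.1, define the *code* of $h$ to be
$$\begin{cases}(+,\ t_h-s_h+1)&\text{if $h$ is thin and }t_h\ge s_h,\\ (-,\ s_h-t_h)&\text{if $h$ is thin and }t_h<s_h,\\ (0,\ s_h-p+1)\,(0,\ t_h-p+1)&\text{if $h$ is thick.}\end{cases}$$
Given the frame and its anchor, the code determines the new frame $(E',X')$ containing $h$. Its length is at most $\operatorname{rk}_h(B_h)-p+1$, and its size is at most $|B_h|-2p+2$.

Since all matrices are non-isolated, $([1,k],\emptyset)$ is a frame. By (Z1), $P$ is an anchor for it. We record the code of $h$ and pass to $(E',X')$. If $S_h=X'$, we stop.

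Otherwise let $f$ be the first step of $E'$, and let $l$ be the last step of $E'$ with $S_l\ne X'$. Then $f\le h\le l$. The set $X'$ is closed for $A_l$, so Lemmas 4.1 and 4.2 give
$$\omega(S_f\cap\dots\cap S_l)\ge\omega(S_l)>\omega(X').$$
This intersection contains $X'$, and hence also a row outside $X'$. Fix such a row, the choice depending only on $(E',X')$. It forms an anchor of one element for the frame $([f,l],X')$. We record the code of $h$ in this frame and continue in the same way.

The sets produced increase strictly within $S_h$, so the process ends at $S_h$. The word of $h$ is the concatenation of the recorded codes. It splits into codes in only one way, and these determine the successive frames. The word therefore determines $S_h$, and by Lemma 4.2 it determines $h$.

The blocks partition $S_h$ and are the successive differences of a chain of sets closed for $A_h$. By (3.1), their ranks add up to at most $\operatorname{rk}_h(S_h)$. All anchors after the first have one element. Adding the bounds for the individual codes completes the proof. ∎

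**Theorem 5.3.** *Suppose that step $k$ of a standard run crosses a face of dimension at least $d\ge1$, and that none of $A_1,\dots,A_k$ lies on a bounded face of dimension greater than $\delta$. (The latter always holds if $\delta\ge\delta(C)$.) Then*
$$k\le2\sum_{\ell=1}^{\kappa}3^\ell\binom{m+n-2d}{\ell},\qquad\kappa=\Big\lfloor\frac{\delta-d}2\Big\rfloor+1 .$$

**Proof.** The bound is nonincreasing in $d$, so we may assume $d=d_k$. Let $G_k$ have $p$ components in $S_k$ and $q$ components in $T_k$. Then $p,q\ge1$, and $p+q=d+1$ by (4.2).

Let $Q$ be a component in $S_k$. Both $Q$ and $S_k\setminus Q$ are closed for $A_k$, so $\omega(Q)>0$ by Lemma 4.2. By Lemma 4.1, the set $Q\cap S_1\cap\dots\cap S_k$ has positive weight and therefore contains a row. Choose one such row for each $Q$. Their sets $N_k(u)$ lie in different components, so Lemma 5.2 applies to these $p$ rows. By transposition it also applies to $q$ columns of $T_1\cap\dots\cap T_k$.

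Each step $h\le k$ now has two words, either of which determines $h$. By (3.1) and Lemma 3.2, their lengths add up to at most
$$\operatorname{rk}_h(S_h)+\operatorname{rk}_h(T_h)-p-q+2\ \le\ \operatorname{rk}_h(V)-d+1\ \le\ \delta-d+2 .$$
So one of the two has length at most $\kappa$.

The $p$ chosen rows have nonempty disjoint sets of zeros in $A_h$, whence $|S_h|\ge2p$. Likewise $|T_h|\ge2q$. Both words therefore have size at most
$$m+n-2p-2q+2=m+n-2d .$$
Counting the short words on each side by (5.1) gives the theorem. ∎

Taking $d=1$ and using $\sum_{\ell\le\nu}\binom v\ell\le(ev/\nu)^\nu$ for $\nu\le v$, we obtain

**Corollary 5.4.** *Let $\delta(C)\le\delta$, where $1\le\delta<\min(m,n)$, and put $\nu=\lceil\delta/2\rceil$. Every standard run has at most $2\,(3e(m+n)/\nu)^\nu$ steps. In particular, the number of steps is $O(m+n)$ for cost matrices of tropical rank at most three.*

**Remark 5.5.** Some rule for ties is necessary. Let $a=(2,1,1,1)$ and $b=(1,1,1,2)$. Let $C$ have zero diagonal, $C(2,3)=1$, $C(3,2)=0$, and all other entries equal to a large integer $L$. Starting at $C$, one may take for $S_k$ alternately the lines numbered $1,2$ and the lines numbered $1,3$. These sets are heaviest, and the run has at least $L$ steps.

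## 6. Problems with long paths

We count steps through the parametric form of the method [8]. For $C\ge0$ and $\tau\ge0$ put
$$\psi(\tau)=\max\{w\cdot\pi:\ \pi\in[0,\tau]^V,\ C^\pi\ge0\}.$$
A *partial plan* is a matrix $x\ge0$ with row sums at most $a_i$ and column sums at most $b_j$. Let $|x|$ be the sum of its entries. Linear programming duality gives
$$\psi(\tau)=\min_x\big(C\cdot x+\tau(r-|x|)\big). \tag{6.1}$$
Indeed, the dual of the right side has the constraints $C^\pi\ge0$, $\pi_i\le\tau$ and $\pi_j\ge0$. Truncating $\pi$ to $[0,\tau]$ preserves them and does not lower $w\cdot\pi$.

By complementary slackness, an admissible pair $(x,\pi)$ is optimal if and only if

- $x$ is supported on the zeros of $C^\pi$,
- rows with unused supply have $\pi_i=\tau$, and
- columns with unused demand have $\pi_j=0$.

The function $\psi$ is concave and piecewise linear, and $\psi'(\tau)=r-|x|$ for optimal $x$ wherever the derivative exists. A *breakpoint* is a value $\tau>0$ at which the slope changes.

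The following lemma is known [8, 9, 13]. We include its short proof.

**Lemma 6.1.** *Consider any finite run with $A_1=C$, and put $\tau_k=\alpha_1+\dots+\alpha_{k-1}$. Then $\psi$ has slope $w(S_k)$ on $[\tau_k,\tau_{k+1}]$ and is constant after the last step. In particular, every breakpoint is the time $\tau_{k+1}$ at which some step ends.*

**Proof.** For $\tau\in[\tau_k,\tau_{k+1}]$ let
$$\pi=\sum_{h<k}\alpha_h\chi_{S_h}+(\tau-\tau_k)\chi_{S_k}.$$
Let $\pi'$ be another admissible vector, and let $Y_\theta$ be the set of lines on which $\pi'-\pi>\theta$. Each $Y_\theta$ is closed for $C^\pi$. For $\theta\ge0$ it misses $S_1\cap\dots\cap S_k$, where $\pi=\tau$. For $\theta<0$ it contains $T_1\cap\dots\cap T_k$, where $\pi=0$.

Since $w(\emptyset)=w(V)=0$, Lemma 4.1 gives $w(Y_\theta)\le0$ in both cases. Hence
$$w\cdot(\pi'-\pi)=\int w(Y_\theta)\,d\theta\le0 .$$
After the last step all closed sets have weight at most zero, so the same integral shows that the final $\pi$ remains optimal. ∎

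**Lemma 6.2.** *Let $C\ge0$ be integral, let $M$ be a positive integer exceeding all breakpoints of $\psi$, and let $L\ge3$. One can add two rows and $L-1$ columns, with integer entries at least $M$, so that the new function $\tilde\psi$ has the following property. For every breakpoint $\theta$ of $\psi$ and every $t=0,\dots,L-1$, it has a breakpoint at $tM+\theta$ if $t$ is even, and at $(t+1)M-\theta$ if $t$ is odd.*

**Proof.** Let $u$ be the continuous function with $u(0)=0$ that has slope $1$ on $[tM,(t+1)M]$ for even $t$ and slope $0$ there for odd $t$. Put $v(\tau)=\tau-u(\tau)$.

Add rows $i'$ and $i''$ with margins $r$ and $(L-2)r$, and columns $\gamma_1,\dots,\gamma_{L-1}$ with margin $r$ each. Set
$$\begin{aligned}C(i',j)&=M&&\text{for old columns }j,\\ C(i,\gamma_h)&=u((h+1)M)&&\text{for old rows $i$ and odd }h,\\ C(i',\gamma_h)&=M+v((h+1)M)&&\text{for even }h,\\ C(i'',\gamma_h)&=(h+1)M&&\text{for all }h.\end{aligned}$$
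All other new entries are $LM$.

Let $tM<\tau<(t+1)M$ and $\theta=u(\tau)-v(\tau)$. Thus $\theta=\tau-tM$ for even $t$, and $\theta=(t+1)M-\tau$ for odd $t$. Take an optimal pair $(x,\pi)$ of the old problem at the parameter $\theta$. Define $\tilde\pi=v(\tau)+\pi$ on the old lines, and
$$\tilde\pi_{i'}=\min(\tau,\,M+v(\tau)),\qquad\tilde\pi_{i''}=\tau,\qquad\tilde\pi_{\gamma_h}=\max(0,\,\tau-(h+1)M).$$
All these values lie in $[0,\tau]$, and $\tilde\pi_{i'}=M+v(\tau)$ for $t\ge1$. The old lines have values between $v(\tau)$ and $u(\tau)$. Old rows not exhausted by $x$ have the value $u(\tau)$, and old columns not exhausted by $x$ have the value $v(\tau)$.

Since $u$ and $v$ have slopes $0$ and $1$,
$$u(\tau)-\tilde\pi_{\gamma_h}\le u((h+1)M),\qquad v(\tau)-\tilde\pi_{\gamma_h}\le v((h+1)M).$$
Together with $\tau<LM$, these facts show that $\tilde\pi$ is feasible. For $h\in\{t-1,t\}$, equality holds in the first inequality if $h$ is odd, and in the second if $h$ is even.

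For $t=0$ put $\tilde x=x$. For $t\ge1$ extend $x$ to $\tilde x$ as follows.

- Row $i'$ supplies the unused demand $r-|x|$ of the old columns.
- The old rows send their unused supply to $\gamma_h$, where $h$ is the odd one of $t-1,t$.
- Row $i'$ sends its remaining amount $|x|$ to $\gamma_h$, where $h$ is the even one of $t-1,t$. If $t=1$, this amount stays unused.
- Row $i''$ supplies the remaining demand of $\gamma_1,\dots,\gamma_{t-1}$.

Every cell used is a zero of $C^{\tilde\pi}$. Supply can remain only in $i''$, in $i'$ if $t\le1$, and in old rows if $t=0$. Each row where it remains has the value $\tau$. Demand can remain only in the columns $\gamma_h$ with $h\ge t$, and in old columns if $t=0$. Each column where it remains has the value $0$. Hence $(\tilde x,\tilde\pi)$ is optimal.

Finally, $|\tilde x|=tr+|x|$ for even $t$, and $|\tilde x|=(t+1)r-|x|$ for odd $t$. The slope of $\tilde\psi$ therefore changes whenever $\theta$ passes a breakpoint of $\psi$. ∎

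**Lemma 6.3.** *Enlarge a problem by lines with fixed nonnegative entries. Let their margins be fixed positive multiples of $\varepsilon$, with equal row and column totals. For all sufficiently small $\varepsilon$, a given open interval containing a breakpoint of $\psi$ contains a breakpoint of the new function $\psi_\varepsilon$.*

**Proof.** An admissible vector for the new problem restricts to one for the old problem. An admissible vector for the old problem extends by $0$ on new rows and $\tau$ on new columns. Both operations change the objective by $O(\varepsilon\tau)$, so $\psi_\varepsilon\to\psi$ pointwise. A pointwise limit of functions that are affine on an interval is affine there. ∎

**Theorem 6.4.** *Let $\delta\ge1$, $m\ge\delta+1$ and $n\ge2\delta+2$. There is an $m\times n$ problem with integer data, a non-isolated cost matrix $C\ge0$ and $\delta(C)\le\delta$, such that every run starting at $C$ has the following property. For each $d=1,\dots,\delta$, it begins with at least*
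$$\Big(\frac n{\delta+1}\Big)^{\kappa},\qquad\kappa=\Big\lfloor\frac{\delta-d}2\Big\rfloor+1,$$
*steps that cross faces of dimension at least $d$.*

**Proof.** Put $\nu=\lceil\delta/2\rceil$ and $L=\lfloor(n-\delta-1)/\nu\rfloor+1$. Then $L\ge3$ and $L\ge n/(\delta+1)$.

Let $C_1$ be the single row $(1,2,\dots,L)$, with row margin $L$ and column margins $1$. Its breakpoints are $1,\dots,L$. Given $C_s$, let $M_s$ be an integer exceeding all its breakpoints, and obtain $C_{s+1}$ from Lemma 6.2. Then $M_1<\dots<M_\nu$. The matrix $C_\nu$ has $2\nu-1$ rows and $\nu(L-1)+1$ columns. For each $s\le\nu$ it has at least $L^s$ breakpoints in $(0,M_s)$.

We enlarge $C_\nu$ in three ways.

- If $\delta$ is even, add a row of margin $\varepsilon$. There are now $\delta$ rows in either case.
- Give each of these rows a *private column* of margin $\varepsilon$, with a zero in that row.
- Add a last row of margin $(2\nu-1)\varepsilon$, with zeros in all columns of $C_\nu$.

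All other new entries are $M_\nu$. The resulting matrix is non-isolated, with $\delta+1$ rows and at most $n$ columns. By Lemma 6.3, a small rational $\varepsilon$ leaves at least $L^s$ breakpoints in each $(0,M_s)$. Scale the margins to integers. Each step then raises the objective by at least one, so every run is finite.

Fix $d$, and note that $\kappa\le\nu$. By Lemma 6.1, at least $L^\kappa$ steps end before time $M_\kappa$. Consider one of them, say step $k$.

Among the first $\delta$ rows, exactly $\delta-2\kappa+1$ do not belong to $C_\kappa$. In such a row and in its private column, every entry except their common zero is initially at least $M_\kappa$. These entries are still positive at the end of step $k$. The common zero persists because the matrices remain non-isolated. So these pairs form $\delta-2\kappa+1$ components of $G_k$.

The zero created by step $k$ therefore joins two of the remaining lines, one in $S_k$ and one in $T_k$. Thus the remaining lines form at least two more components of $G_k$. By (4.2),
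$$d_k\ge\delta-2\kappa+2\ge d .$$

To reach the size $m\times n$, repeatedly replace a line by two identical copies sharing its margin, and rescale the margins. A heaviest closed set contains both copies or neither, so the runs and their covering numbers are unchanged. In a non-isolated feasible matrix, copies of a row have the same zeros, and every component contains a row. There are thus at most $\delta+1$ components, and $\delta(C)\le\delta$. ∎

Together with Corollary 5.4 this gives

**Corollary 6.5.** *Let $1\le\delta<m\le n$, $n\ge2\delta+2$ and $\nu=\lceil\delta/2\rceil$. The greatest length of a standard run on an $m\times n$ problem with $\delta(C)\le\delta$ lies between*
$$\Big(\frac n{2\nu}\Big)^\nu\qquad\text{and}\qquad2\Big(\frac{6en}{\nu}\Big)^\nu .$$
*For fixed $\delta$ it is $\Theta(n^{\lceil\delta/2\rceil})$.*

Let $g(\lambda)$ be the least cost of a partial plan with $|x|=\lambda$. The number of linear pieces of $g$ is the parameter in the running time of the exact algorithm of [14].

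**Corollary 6.6.** *If $C\ge0$ has tropical rank at most $\rho$, with $\rho$ fixed, then $g$ has $O((m+n)^{\lfloor\rho/2\rfloor+1})$ linear pieces. For odd $\rho$ the exponent is best possible.*

**Proof.** By (6.1), the positive slopes of $g$ are the breakpoints of $\psi$. Add a zero row and a zero column, both of small margin $\varepsilon$. The new matrix is non-isolated, and by Lemma 6.3 it has at least as many breakpoints. Deleting two lines lowers the order of a triangle by at most two. By Lemma 3.2, the new bounded faces therefore have dimension at most $\rho+1$. Now apply Lemma 6.1 and Theorem 5.3.

For $\rho=2\nu-1$, the matrices $C_\nu$ above have $\rho$ rows and attain the exponent. ∎

## 7. Comparison with the simplex algorithm

Schmid suggested that the freedom to leave the edges gives the Hungarian method an advantage over the simplex algorithm. The following example shows that Theorem 5.3 does fail for improving paths along edges, already when $\delta=2$.

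Take three rows with values $(u_1,u_2,u_3)$, where $u_3=0$, and give column $j$ the value $\max_i(u_i-C(i,j))$. Consider a column with entry $c$ in row $i$, entry $0$ in row $i'$, and a sufficiently large third entry. On a given bounded region of the $(u_1,u_2)$-plane, it has two zeros exactly along the straight line $u_i-u_{i'}=c$.

Let $M=l+1$. Use such columns, each of margin $1$, for the straight lines
$$u_1=2tM,\quad u_2=(2t+1)M\quad(0\le t\le l),\qquad u_1-u_2=s\quad(1\le s\le l).$$
Add one column with entry $0$ in row $3$ and large entries elsewhere, so that $n=3l+3$. Give this column the margin $n+2$, and let $a=(n,n,1)$.

The staircase
$$(0,M),\ (2M,M),\ (2M,3M),\ (4M,3M),\ \dots,\ (2lM,(2l+1)M)$$
has $2l$ segments, and each crosses all $l$ diagonal lines. By Lemma 3.1, its corners and crossings are vertices of $\mathcal P$, and the parts between them are edges. The objective increases throughout, at a rate of at least $n-(n-1)=1$.

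With an unfavourable choice of improving pivots, the simplex algorithm thus passes along $2l(l+1)=\Omega(n^2)$ edges. By Theorem 5.3, a standard run of the Hungarian method on any $3\times n$ problem has at most $6(n+1)$ steps.
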